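\documentclass[journal,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tsigma}{\tilde{\sigma}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Master Equation for Discrete-Time Stackelberg Mean Field Games: A Short Proof for Stagewise Responses and a Counterexample for Full Commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the backward-forward recursion of Vasal and Berry for finite-horizon Stackelberg mean field games with finitely many types and actions. Their main theorem says that any solution of the recursion yields a Stackelberg mean field equilibrium (SMFE). Its meaning depends on how the followers answer a deviation of the leader. In the original proof they answer stagewise: they know her current decision rule and expect her to return to equilibrium afterwards. For this reading we prove the theorem from one telescoping sum and Bayes' rule, with private types on both sides and history-dependent deviations. Like the original proof, ours needs the followers' transitions not to depend on the leader's type. In the original definition, the followers instead answer the leader's entire policy. For that reading we show by a two-period example that the theorem is false. It does hold when the leader has no private type and the followers' actions do not affect their transitions.
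\end{abstract}

\section{Introduction}

A government that sets a subsidy, or a firm that sets a price, acts on a large population whose members respond strategically. Mean field games~\cite{HMC,LL} describe such a population by the distribution of its members' types. Adding a leader who announces her policy gives a Stackelberg mean field game. Vasal and Berry~\cite{VB} study a discrete-time version in which all players have private Markovian types. They give a backward-forward recursion, or master equation, and their main result \cite[Theorem~1]{VB} asserts that its output is a Stackelberg mean field equilibrium (SMFE).

Dynamic Stackelberg games have two classical solution concepts~\cite{SC,BO}. In the global one, the followers respond to the leader's whole policy. In the feedback, or stagewise, one, the leader commits for one period at a time. The two differ because a promise can change what the followers do before it falls due~\cite{KP}. For stochastic games, Bucarey et al.~\cite{BDJO} and Dibangoye et al.~\cite{DLSS} give examples where stagewise dynamic programming misses the global solution. Huang and Yang~\cite{HY} note the lack of global optimality for master equations in linear-quadratic mean field models.

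Both concepts appear in~\cite{VB} under one symbol. Let $\tsigma$ be the computed profile and $\sigma^l$ a deviation of the leader. In Definition~1 of~\cite{VB}, the response $\hat\sigma^f$ answers all of $\sigma^l$. In the induction step of Appendix~D there, its time-$t$ component answers $(\sigma^l_t,\tsigma^l_{t+1:T})$. That argument therefore concerns stagewise responses.

In this paper, we give a short proof of the theorem for stagewise responses (Theorem~\ref{thm:main}). We do not prove it for global responses, because in that literal form it is false (Proposition~\ref{prop:false}). Only the leader's condition is affected, since follower optimality and mean field consistency are the same in both readings. We recover the global form when the leader has no private type and the followers' actions do not affect their transitions (Corollary~\ref{cor:global}). As in the proof in~\cite{VB}, the recursion is assumed to have a solution, and the leader's type does not enter the followers' transitions.

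The proof in~\cite{VB}, which follows~\cite{VSA,V20}, occupies five appendices. It uses a conditional independence claim for entire type histories, five lemmas and four backward inductions. Much of this work compares the law of the game restarted at time $t+1$ with a conditional law of the game started at time $t$. We fix the deviation once and telescope the value function along each sample path, so that comparison is never needed. The telescoping sum is the standard verification device of dynamic programming~\cite{Put}, also known as the performance difference identity~\cite{KL}. The only other ingredient is that a follower's belief does not depend on her own strategy, a fact familiar from~\cite{VSA,OTT}. We prove both directly and use no lemma of~\cite{VB}.

Sections~\ref{sec:model} and~\ref{sec:prelim} set up the model and the two readings of SMFE. Section~\ref{sec:alg} contains the recursion, the main theorem and a converse. Section~\ref{sec:special} treats a leader without a private type, Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclusion} concludes. The appendices complete the proofs.

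\subsection{Notation}
The set of distributions on a finite set $\mathcal S$ is $\cP(\mathcal S)$, and $u_{t:n}$ stands for $(u_t,\dots,u_n)$. Types, actions, states and histories are capitalized when random. Superscripts $l$ and $f$ mark the leader and a follower. We write $x,a$ for the leader's type and action and $y,b$ for a follower's; these are $x^l,a^l,x^f,a^f$ in~\cite{VB}. From a fixed starting point only finitely many histories can occur, so every expectation is a finite sum.

\section{Model}
\label{sec:model}
One leader and infinitely many identical followers play at times $1,\dots,T$. The sets $\cX,\cA,\cY,\cB$ of types and actions are finite, and the mean field is $z_t\in\cP(\cY)$. The initial mean field $z_1$ and the law $\pi_1$ of $X_1$ are given. Conditionally on the past, types move independently according to
\begin{equation}
X_{t+1}\sim Q^l(\cdot\mid z_t,x_t,a_t),\qquad
Y_{t+1}\sim Q^f(\cdot\mid z_t,y_t,a_t,b_t).
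\label{eq:kernels}
\end{equation}
These are the kernels in the mean field and belief updates of~\cite{VB}. Some displays there also list $x_t$ as an argument of $Q^f$. The proofs of Claim~1 and Lemma~4 there require it to be absent, and Section~\ref{sec:leak} shows that the theorem fails if it is allowed.

The common history is $c_t=(z_{1:t},a_{1:t-1})$. A strategy $\sigma^l$ of the leader maps $(c_t,x_{1:t})$ to $\cP(\cA)$, and a strategy $\sigma^f$ of a follower maps $(c_t,y_{1:t},b_{1:t-1})$ to $\cP(\cB)$. Players randomize independently. The rewards are $R^l_t(z,x,a,\gamma^f)$ and $R^f_t(z,x,y,a,b)$, discounted by $\delta\in[0,1]$. The optional argument $\gamma^f$ is the population's current decision rule, which the welfare and revenue objectives in~\cite{VB} use.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Common agent approach}
Following~\cite{NMT,VB}, we describe play by pairs $\gamma=(\gamma^l,\gamma^f)$ of \emph{prescriptions} $\gamma^l:\cX\to\cP(\cA)$ and $\gamma^f:\cY\to\cP(\cB)$. The \emph{common state} $s=(\pi,z)$ consists of a belief on the leader's type and a mean field. After the pair $\gamma$ and the leader's action $a$, it becomes $\Phi(s,\gamma,a)=(\pi',z')$, where
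\begin{align}
\pi'(x')&\propto\sum_x\pi(x)\gamma^l(a|x)Q^l(x'|z,x,a),\label{eq:F}\\
z'(y')&=\sum_{x,a,y,b}\pi(x)\gamma^l(a|x)z(y)\gamma^f(b|y)Q^f(y'|z,y,a,b).\label{eq:phi}
\end{align}
If the right side of \eqref{eq:F} vanishes for all $x'$, any fixed convention defines $\pi'$. These are the maps $F$ and $\phi$ of~\cite{VB}.\footnote{The formula printed in \cite[Lemma~1]{VB} also sums over the observed action $a$. The form \eqref{eq:F} is the one used in the proof of \cite[Lemma~4]{VB}.}

Start the game at time $t$ in state $s$. A \emph{plan} $\psi$ selects, at each time $n\ge t$, a pair $\gamma_n$ as a function of $(c_n,x_{1:n-1})$. The leader then plays $A_n\sim\gamma^l_n(\cdot|X_n)$, and $S_{n+1}=\Phi(S_n,\gamma_n,A_n)$. Every strategy of the leader has this form, with
\begin{equation}
\gamma^l_n(\cdot|x)=\sigma^l_n(\cdot|c_n,x_{1:n-1},x),
\label{eq:presc}
\end{equation}
as in \cite[Lemma~5]{VB}. A plan is thus a strategy of the leader together with a reaction of the population. It is \emph{public} if it does not use $x_{1:n-1}$.

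A \emph{Markov policy} $\theta$ assigns a pair $\theta_n[s]$ to each time and state, and so defines a public plan from every start. We write $\gamma\oplus\theta$ for the public plan that uses $\gamma$ at the starting time and $\theta$ afterwards.

\subsection{Stackelberg mean field equilibrium}
Let $r^l_n$ and $r^f_n$ be the rewards realized at time $n$. Define
\begin{align*}
J^l_t(\psi\mid s,x)&=\E^{\psi}\sum_{n=t}^T\delta^{n-t}r^l_n
&&\text{starting from }S_t=s,\ X_t=x,\\
J^f_t(\psi,\sigma^f\mid s,y)&=\E^{\psi,\sigma^f}\sum_{n=t}^T\delta^{n-t}r^f_n
&&\text{starting from }S_t=s,\ Y_t=y,\ X_t\sim\pi.
\end{align*}
In the second line $\psi$ is public and a single follower uses $\sigma^f$, which has no effect on the common state. A history before time $t$ only fixes some arguments of $\psi$ and $\sigma^f$. Conditions imposed for all starts and all deviations therefore hold after every history.

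A follower \emph{obeys} a plan if she plays $B_n\sim\gamma^f_n(\cdot|Y_n)$. A public plan $\psi$ is \emph{stable} at $(t,s)$ if, for every $y$, obeying maximizes $J^f_t(\psi,\sigma^f\mid s,y)$ over all $\sigma^f$. Given a candidate equilibrium $\theta$, the two kinds of response are as follows.
\begin{itemize}
\item The followers respond \emph{stagewise} in $\psi$ if $\gamma_n\oplus\theta$ is stable at $(n,s_n)$ for every pair $\gamma_n$ that $\psi$ selects. This is the response used in \cite[Appendices~D and~E]{VB}.
\item They respond \emph{globally} in $\psi$ if $\psi$ is public and is stable at its start and after every sequence of actions of the leader. This is the best response to a whole policy in \cite[Definition~1]{VB}.\footnote{We recompute the mean field after a deviation, as \cite[Appendix~D]{VB} does. The notation $BR^f(z,\sigma^l)$ there could also mean that the equilibrium trajectory $z$ is held fixed. Section~\ref{sec:promise} covers this too. Admitting non-public plans would only strengthen the claim that we refute.}
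\end{itemize}

\begin{definition}
A Markov policy $\theta$ with a mean field process $z$ is a stagewise (respectively, global) SMFE if
\begin{itemize}
\item[(a)] $\theta$ is stable at every $(t,s)$;
\item[(b)] $z$ is generated from $\theta$ by \eqref{eq:F} and \eqref{eq:phi};
\item[(c)] $J^l_t(\theta\mid s,x)\ge J^l_t(\psi\mid s,x)$ for all $t,s,x$ and every plan $\psi$ in which the followers respond stagewise (respectively, globally).
\end{itemize}
\end{definition}

\section{Algorithm for SMFE computation}
\label{sec:alg}

\subsection{Backward recursion}
We restate the recursion of \cite[Section~IV]{VB}. Set $V^l_{T+1}=V^f_{T+1}=0$. For $t=T,\dots,1$ and each $s=(\pi,z)$, put
\begin{align*}
G^f_t(s,\gamma,y,b)&=\sum_{x,a,y'}\pi(x)\gamma^l(a|x)Q^f(y'|z,y,a,b)
\big[R^f_t(z,x,y,a,b)+\delta V^f_{t+1}(\Phi(s,\gamma,a),y')\big],\\
G^l_t(s,\gamma,x)&=\sum_{a,x'}\gamma^l(a|x)Q^l(x'|z,x,a)
\big[R^l_t(z,x,a,\gamma^f)+\delta V^l_{t+1}(\Phi(s,\gamma,a),x')\big].
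\end{align*}
Let $\Gamma_t(s)$ be the set of pairs $\gamma$ such that, for every $y$, $\gamma^f(\cdot|y)$ is supported on the maximizers of $G^f_t(s,\gamma,y,\cdot)$. In~\cite{VB} this is written $\gamma^f\in\overline{BR}{}^f_t(\pi,z,\gamma^l)$. Choose $\theta_t[s]\in\Gamma_t(s)$, if possible, so that
\begin{equation}
V^l_t(s,x):=G^l_t(s,\theta_t[s],x)\ \ge\ G^l_t(s,\gamma,x)
\qquad\text{for all }x\text{ and all }\gamma\in\Gamma_t(s),
\label{eq:Vl}
\end{equation}
and set
\begin{equation}
V^f_t(s,y):=\sum_b\theta^f_t[s](b|y)\,G^f_t(s,\theta_t[s],y,b)=\max_b G^f_t(s,\theta_t[s],y,b).
\label{eq:Vf}
\end{equation}
We say that $\theta$ \emph{solves the recursion} if it is such a choice for every $(t,s)$.

\subsection{Forward recursion}
Starting from $s_1=(\pi_1,z_1)$, let
\begin{equation}
\tsigma^l_t=\theta^l_t[s_t](\cdot|x_t),\qquad
\tsigma^f_t=\theta^f_t[s_t](\cdot|y_t),\qquad
s_{t+1}=\Phi(s_t,\theta_t[s_t],a_t).
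\label{eq:forward}
\end{equation}

\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:model}, if $\theta$ solves the recursion, then the profile and mean field in \eqref{eq:forward} form a stagewise SMFE.
\end{theorem}

\begin{IEEEproof}
For any numbers $r_n,v_n$ with $v_{T+1}=0$,
\begin{equation}
\sum_{n=t}^T\delta^{n-t}r_n=(r_t+\delta v_{t+1})+\sum_{n=t+1}^T\delta^{n-t}(r_n+\delta v_{n+1}-v_n),
\label{eq:tel}
\end{equation}
because the terms in $v$ cancel. Taking expectations in \eqref{eq:tel} once for each player gives the two parts of the proof.

Part~1, for the follower (Appendix~\ref{app:follower}), states that for every pair $\gamma$,
\begin{equation}
\gamma\oplus\theta\text{ is stable at }(t,s)\iff\gamma\in\Gamma_t(s).
\label{eq:P1}
\end{equation}
Part~2, for the leader (Appendix~\ref{app:leader}), states that for every plan $\psi$,
\begin{equation}
J^l_t(\psi\mid s,x)=G^l_t(s,\gamma_t,x)+\sum_{n=t+1}^T\delta^{n-t}\,
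\E^\psi\big[G^l_n(S_n,\gamma_n,X_n)-V^l_n(S_n,X_n)\big].
\label{eq:P2}
\end{equation}

Condition (a) is \eqref{eq:P1} with $\gamma=\theta_t[s]$, and (b) holds by \eqref{eq:forward}. If the followers respond stagewise in $\psi$, then \eqref{eq:P1} gives $\gamma_n\in\Gamma_n(S_n)$ for all $n$. By \eqref{eq:Vl}, the first term of \eqref{eq:P2} is then at most $V^l_t(s,x)$ and the others are at most $0$. All of these are equalities when $\psi=\theta$, which proves (c).
\end{IEEEproof}

The same two facts give a converse for both readings. It is a version of \cite[Theorem~2]{VB} in which the equilibrium conditions are assumed at every common state, as in our definition.

\begin{theorem}
\label{thm:converse}
If a Markov policy is a stagewise SMFE or a global SMFE, then it solves the recursion.
\end{theorem}

The proof is in Appendix~\ref{app:converse}. The recursion thus produces exactly the stagewise SMFE.

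\begin{remark}
The proof of Theorem~\ref{thm:main} is unchanged under each of the following variations.
\begin{itemize}
\item A tie-breaking rule retains only part of $\Gamma_t(s)$, the same part in the recursion and in (c).
\item The kernel $Q^l$ also depends on $\gamma^f$, for instance through an average over the followers' types and actions.
\item The update \eqref{eq:phi} is replaced by any function of $(s,\gamma,a)$, for instance one that uses the leader's realized action.
\end{itemize}
\end{remark}

\begin{remark}
If the leader uses her past types, convention \eqref{eq:presc} treats the resulting prescription as announced. Suppose instead that the followers know only its average $\gamma^l_n(a|x)=\mathbb P(A_n=a\mid C_n,X_n=x)$, as in~\cite{DS}, and answer it publicly with $\gamma_n\in\Gamma_n(S_n)$. By \eqref{eq:F} and induction, $(X_n,A_n,X_{n+1})$ has law $\pi_n\gamma^l_nQ^l$ given $C_n$. With $v_n=V^l_n(S_n,X_n)$, this gives
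\[
\E[r^l_n+\delta v_{n+1}-v_n\mid C_n]=\sum_x\pi_n(x)\big[G^l_n(S_n,\gamma_n,x)-V^l_n(S_n,x)\big]\le0 .
\]
By \eqref{eq:tel}, the leader cannot gain on average over $X_1\sim\pi_1$. This conclusion needs the inequality in \eqref{eq:Vl} only on average over $x\sim\pi$.
\end{remark}

\section{Special case: a leader without a private type}
\label{sec:special}
When $\cX$ is a single point, the common state is $z$ and every plan is public. One further assumption then gives the global statement. It is analogous to the myopic follower condition of~\cite{BDJO}, and it still lets the followers affect the leader through $\gamma^f$ in her reward.

\begin{corollary}
\label{cor:global}
Suppose that the leader has no private type and $Q^f$ does not depend on $b$. Then every solution of the recursion gives a global SMFE.
\end{corollary}

\begin{IEEEproof}
Only (c) needs proof. Let the followers respond globally in $\psi$. A follower who changes only her action at time $n$ changes only her reward at time $n$. Stability therefore forces $\gamma^f_n(\cdot|y)$ to be supported on the maximizers of $b\mapsto\sum_a\gamma^l_n(a)R^f_n(z_n,y,a,b)$. This function differs from $G^f_n(s_n,\gamma_n,y,\cdot)$ by a constant, so $\gamma_n\in\Gamma_n(s_n)$. By \eqref{eq:P1} the followers respond stagewise in $\psi$, and Theorem~\ref{thm:main} applies.
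\end{IEEEproof}

\section{Examples}
\label{sec:examples}

\subsection{A promised subsidy}
\label{sec:promise}
Let $T=2$, $\delta=1$ and $\cY=\cA=\cB=\{0,1\}$, with no private type for the leader and $z_1(1)=0$. Set
\[
Q^f(1|z,y,a,b)=\frac{a+b}{2},\qquad R^f_t=4ya-b,\qquad R^l_t=4z(1)-a .
\]
Type $1$ means that a follower has adopted a technology. Public spending $a$ and private effort $b$ both promote adoption, and spending also pays those who have already adopted.

\begin{proposition}
\label{prop:false}
In this game the recursion has a unique solution, and there is no global SMFE.
\end{proposition}

\begin{IEEEproof}
Write $p=\gamma^l(1)$. At time $2$ we have $G^f_2=4yp-b$ and $G^l_2=4z(1)-p$. Hence $b=0$ and $p=0$, so $V^f_2=0$ and $V^l_2=4z(1)$. At time $1$ we again have $G^f_1=4yp-b$, so $b=0$. Then $z_2(1)=p/2$ and $G^l_1=4z(1)+p$, so $p=1$. The solution is unique, and the leader earns $1$.

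Now let the leader commit to $a_1=a_2=1$. Whatever the mean field, a follower's expected total reward is $4y_1+2+\E[B_1-B_2]$. Her only best response is $b_1=1$, $b_2=0$. Then $z_2(1)=1$, and the leader earns $-1+4-1=2>1$. The solution is therefore not a global SMFE, and by Theorem~\ref{thm:converse} no other Markov policy is one.
\end{IEEEproof}

The example has no ties, and the followers' problem does not involve $z$. It is therefore irrelevant whether they respond to the old or the new mean field. One could also read \cite[Definition~1]{VB} as freezing $z$ in the leader's own reward. The computed profile fails then too: with $z_2(1)=1/2$ held fixed, $a_1=a_2=0$ earns her $2>1$.

The example also locates the gap in \cite[Appendix~D]{VB}. The best first action against $(\sigma^l_1,\tsigma^l_2)=(1,0)$ is $b_1=0$, whereas against $(\sigma^l_1,\sigma^l_2)=(1,1)$ it is $b_1=1$. The induction there uses the first in place of the second.

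\subsection{Follower types that reveal the leader's type}
\label{sec:leak}
This example shows why $Q^f$ in \eqref{eq:kernels} omits $x$. Let $T=2$, $\delta=1$ and $\cX=\cY=\cB=\{0,1\}$. The leader has one action, zero reward, and a constant type with $\pi_1(1)=2/3$. Let $Y_2=X_1$. A follower earns $1$ if $B_2=X_2$ and has no other reward.

Update \eqref{eq:F} gives $\pi_2=\pi_1$, so the recursion prescribes $b_2=1$ to both follower types, which earns $2/3$. Playing $B_2=Y_2$ earns $1$. Thus (a) fails at time $1$, under either reading.

\section{Conclusion}
\label{sec:conclusion}
For the finite model with kernels \eqref{eq:kernels}, a telescoping sum and Bayes' rule show that the master equation of~\cite{VB} computes exactly the stagewise SMFE. Its output need not be optimal for a leader who can commit to a whole policy, even with two periods and no private type for the leader. Corollary~\ref{cor:global} gives one class of games in which it is. We have not addressed when the recursion has a solution.

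\appendices

\section{Part 1: Follower}
\label{app:follower}
Run $\gamma\oplus\theta$ from $(t,s)$, and let a follower of type $y$ use any strategy $\sigma^f$. Her history $H_n$ determines $S_n=(\pi_n,Z_n)$ and $\gamma_n$, because the plan is public.

We claim that $X_n$ has law $\pi_n$ given $H_n$. This holds at $n=t$ by definition. If it holds at $n$, then the law of $(X_n,A_n,X_{n+1},B_n,Y_{n+1})$ given $H_n$ is
\begin{equation}
\big[\pi_n(x)\gamma^l_n(a|x)Q^l(x'|Z_n,x,a)\big]\cdot
\big[\sigma^f_n(b|H_n)Q^f(y'|Z_n,Y_n,a,b)\big].
\label{eq:product}
\end{equation}
The new information in $H_{n+1}$ is $(a,b,y')$, and the second bracket involves neither $x$ nor $x'$. By Bayes' rule, the law of $X_{n+1}$ given $H_{n+1}$ is proportional to the first bracket summed over $x$. By \eqref{eq:F} it is $\pi_{n+1}$, which proves the claim.

Put $v_n=V^f_n(S_n,Y_n)$. By \eqref{eq:product} and the definition of $G^f_n$,
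\[
\E[r^f_n+\delta v_{n+1}\mid H_n,B_n]=G^f_n(S_n,\gamma_n,Y_n,B_n).
\]
Taking expectations in \eqref{eq:tel}, her reward-to-go is
\[
\E\,G^f_t(s,\gamma,y,B_t)+\sum_{n=t+1}^T\delta^{n-t}\,
\E\big[G^f_n(S_n,\theta_n[S_n],Y_n,B_n)-V^f_n(S_n,Y_n)\big].
\]
By \eqref{eq:Vf}, each term of the sum is at most $0$, and equals $0$ if she obeys at time $n$. Her best reward is therefore $\max_bG^f_t(s,\gamma,y,b)$, while obeying throughout earns $\sum_b\gamma^f(b|y)G^f_t(s,\gamma,y,b)$. These agree for every $y$ exactly when $\gamma\in\Gamma_t(s)$. This proves \eqref{eq:P1}.\hfill$\blacksquare$

\section{Part 2: Leader}
\label{app:leader}
Under any plan, the leader's history $H_n=(C_n,X_{1:n})$ determines $S_n$ and $\gamma_n$. Given $H_n$, the pair $(A_n,X_{n+1})$ has law $\gamma^l_n(a|X_n)Q^l(x'|Z_n,X_n,a)$. With $v_n=V^l_n(S_n,X_n)$, the definition of $G^l_n$ gives
\[
\E[r^l_n+\delta v_{n+1}\mid H_n]=G^l_n(S_n,\gamma_n,X_n).
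\]
Taking expectations in \eqref{eq:tel} proves \eqref{eq:P2}.\hfill$\blacksquare$

\section{Proof of the converse}
\label{app:converse}
Let $\theta$ be an SMFE of either kind. Suppose, by backward induction, that it satisfies the recursion at all times after $t$. The proofs of \eqref{eq:P1} and \eqref{eq:P2} at time $t$ use only these later times, so both apply. Fix $s$. By (a) and \eqref{eq:P1}, $\theta_t[s]\in\Gamma_t(s)$.

Let $\gamma\in\Gamma_t(s)$. The plan $\gamma\oplus\theta$ is stable at time $t$ by \eqref{eq:P1}, and at all later times by (a). The followers therefore respond in it both stagewise and globally. By (c) and \eqref{eq:P2}, for every $x$,
\[
G^l_t(s,\theta_t[s],x)=J^l_t(\theta\mid s,x)\ge J^l_t(\gamma\oplus\theta\mid s,x)=G^l_t(s,\gamma,x).
\]
This is \eqref{eq:Vl} at time $t$.\hfill$\blacksquare$

\end{document}
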